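# Multiple-Outcome Synthetic Controls without Shared Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for synthetic controls that pool $K$ outcomes rely on shared factor loadings. We assume instead that a random linear index of the outcomes has low effective rank. The outcomes may then share loadings, time factors, or an unknown mixture of the two. We construct one set of signed unit weights and one set of signed time weights for all outcomes. Suppose that errors are independent and sub-Gaussian with scale $\sigma$ and unknown variances, that the index rank is bounded, that no unit or period has high leverage, and that the treated unit, period and cell have leverage of average order. With $N$ units, $T$ periods and $K\ge\max(N/T,T/N)$, suitably tuned weights then have root mean squared bias across outcomes of order $\sigma(NTK)^{-1/4}$, however weak or strong the factors are. Once $N$ and $T$ exceed an absolute constant, no weighting estimator improves this worst-case order, even if the loadings are known to be shared.

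*Key words:* panel data, synthetic control, multiple outcomes, minimax bias. *JEL codes:* C13, C21, C23.

## 1 Introduction

The synthetic control method (SCM) imputes the untreated path of a treated unit by weighting untreated donors (Abadie et al., 2010). Sun, Ben-Michael and Feller (2023), henceforth SBF, show that fitting common weights to several outcomes improves the available bias bounds. Concatenating $K$ outcomes reduces overfitting. Averaging them also reduces the bias from imperfect fit, to order $K^{-1/2}$.

Both conclusions require the outcomes to share a low-dimensional set of unit loadings, and SBF single out the failure of this assumption as the first problem left open. The failure is easy to picture. A national recession moves employment, wages and tax revenue at the same dates, but a state's exposure can differ for each of them. These outcomes share a time factor and no loadings. Common unit weights can then stay biased however large $K$ is.

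This paper shows that pooling does not need shared loadings. We start from SBF's idea of treating an index of outcomes as an outcome in its own right, and ask that a *random* index follow an approximate factor model. Up to constants, this is the same as asking that the outcomes share loadings, factors, or some of each. The analyst is not told which. The split need not be unique, and the concatenated matrix can have full rank.

Our main result, Theorem 1, is a finite-sample bias bound for weights that never need to identify the split. The weights alternate between concatenating the outcomes over periods and over units while a penalty is lowered. The bound allows independent sub-Gaussian errors with arbitrary unknown variances. It requires that no unit or period have high leverage, but places no lower bound on the strength of any factor.

When the index rank is bounded, the treated unit, period and cell have leverage of average order, and $K\ge\max(N/T,T/N)$, the root mean squared bias across outcomes is of order
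$$\sigma\,(NTK)^{-1/4}.$$
Theorem 2 gives a matching lower bound for $N$ and $T$ above an absolute constant. It uses only outcomes with shared loadings, so in this setting dropping that assumption costs nothing in the worst-case rate. Unlike the bounds of SBF, ours use signed weights and control an average over outcomes.

**Related literature.** The closest work is SBF and Tian, Lee and Panchenko (2024). These papers, like Amjad et al. (2019), rely on shared loadings. Our estimator has the form of synthetic difference-in-differences (Arkhangelsky et al., 2021), with different weights. For a single outcome, Ferman and Pinto (2021) establish the bias from imperfect fit, and Hirshberg (2021) obtains fourth-root rates without eigenvalue conditions.

Shared factors with variable-specific loadings appear in Pesaran (2006). Models with both kinds of sharing are studied by Kapetanios et al. (2021) for regression slopes and by Yuan et al. (2023) for matrix time series. Freeman (2026) estimates slopes when at least one flattening of the array has low rank, without knowing which. In our setting no flattening need have low rank. We know of no earlier synthetic control bias bound that decreases with $K$ in this generality.

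Several tools are borrowed. Proposition 1 is a quantitative form of a classical fact about spaces of low-rank matrices (Flanders, 1962; Fortin and Reutenauer, 2004). Its nuclear-norm analogue is the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991). Our leverage scores use matrix Dyson equations (Helton et al., 2007), and the alternation resembles the algorithm of Dutilleul (1999). The variance correction is a barrier form of minimum trace factor analysis (Saunderson et al., 2012; see also Zhang et al., 2022).

## 2 Preliminaries

We observe outcomes $k=1,\dots,K$ for $N=N_0+1\ge2$ units and $T=T_0+1\ge2$ periods. Only unit 1 is treated, and only in period $T$. The effects of interest are $\tau_k=Y_{1Tk}(1)-Y_{1Tk}(0)$.

**Assumption 1.** $Y_{itk}(0)=L_{itk}+\varepsilon_{itk}$, where $L$ is deterministic. The errors are independent, have mean zero, and satisfy $\mathbb P(|\varepsilon_{itk}|\ge u)\le2e^{-u^2/(2\sigma^2)}$.

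This is the error model of SBF. Variances may differ across $(i,t,k)$. We absorb all fixed effects into $L$, and write $L_k,\varepsilon_k$ for the $N\times T$ matrices of outcome $k$.

For unit weights $\gamma\in\mathbb R^{N_0}$ and time weights $\lambda\in\mathbb R^{T_0}$, we estimate
$$\hat Y_{1Tk}(0)=\sum_{i>1}\gamma_iY_{iTk}+\sum_{t<T}\lambda_t\Big(Y_{1tk}-\sum_{i>1}\gamma_iY_{itk}\Big),\qquad\hat\tau_k=Y_{1Tk}-\hat Y_{1Tk}(0).$$
Uniform time weights give the de-meaned estimator of SBF. With $w=(1,-\gamma')'$ and $v=(-\lambda',1)'$,
$$\hat\tau_k-\tau_k=\underbrace{w'L_kv}_{\mathrm{Bias}_k}+\underbrace{w'\varepsilon_kv}_{\mathrm{Noise}_k}.\tag{1}$$

Angle brackets denote averages over outcomes: $\langle X_k\rangle=K^{-1}\sum_kX_k$. We partition
$$L_k=\begin{pmatrix}b_k'&L_{1Tk}\\A_k&c_k\end{pmatrix},\qquad\varepsilon_k=\begin{pmatrix}(\varepsilon_k^b)'&\varepsilon_{1Tk}\\E_k&\varepsilon_k^c\end{pmatrix},$$
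and write $\hat A_k,\hat b_k,\hat c_k$ for the observed blocks. Further, $\Pi_U^\perp$ projects onto the orthogonal complement of $U$, $\preceq$ is the positive semidefinite order, and $\|y\|_Q^2=y'Qy$. The letter $C$ denotes absolute constants.

## 3 Pooling Outcomes without Shared Loadings: Identification

### 3.1 Existence of common unit and time weights

The effective rank at level $\eta>0$ of a matrix $X$ with singular values $s_j$ is
$$r_\eta(X)=\sum_j\min(1,s_j^2/\eta^2)=\min_Z\big\{\operatorname{rank}Z+\eta^{-2}\|X-Z\|_F^2\big\}.$$

**Definition 1 (Index rank).** The index rank is $r(\eta)=\mathbb E\,r_\eta(G)$, where $G=K^{-1/2}\sum_kg_kL_k$ and the $g_k$ are independent standard normal.

The loadings and factors of $G$ may change with the draw of $g$. By contrast, the following quantity uses fixed subspaces $U\subseteq\mathbb R^N$ and $V\subseteq\mathbb R^T$:
$$\rho(\eta)=\min_{U,V}\Big\{\dim U+\dim V+\eta^{-2}\big\langle\|\Pi_U^\perp L_k\Pi_V^\perp\|_F^2\big\rangle\Big\}.$$
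When the last term vanishes, any $w\perp U$ and $v\perp V$ in (1) give zero bias for every outcome.

**Proposition 1.** *For every $L$ and $\eta$:*

*(i) $r(\eta)\le\rho(\eta)\le10\,r(\eta)$.*

*(ii) For all $\Gamma\in\mathbb R^{N\times N}$ and $\Lambda\in\mathbb R^{T\times T}$,*
$$r(\eta)\le4\|\Gamma\|_F^2+4\|\Lambda\|_F^2+16\eta^{-2}\big\langle\|(I-\Gamma)L_k(I-\Lambda)'\|_F^2\big\rangle.$$

Part (ii) gives a sense in which low index rank is necessary. Let row $i$ of $\Gamma$ hold the weights for placebo unit $i$, and row $t$ of $\Lambda$ those for placebo period $t$. Suppose these rows have squared norms at most $\kappa/N$ and $\kappa/T$, and that the mean squared placebo bias is at most $\kappa\eta^2/(NT)$. Then $r(\eta)\le24\kappa$.

### 3.2 Interpretation for factor models

The leading case is
$$L_{itk}=\alpha_{ik}+\beta_{tk}+\phi_i\cdot\mu_{tk}+\psi_{ik}\cdot f_t,\tag{2}$$
with shared loadings $\phi_i$ and shared factors $f_t$. Here $\rho(\eta)\le2+\dim\phi_i+\dim f_t$ for every $\eta$ and $K$.

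**Example 1 (Shared loadings).** Setting $\psi=0$ gives the model of SBF.

**Example 2 (A shared business cycle).** Let $L_{itk}=\psi_{ik}f_t$ with independent standard normal $\psi_{ik}$, so that $r(\eta)\le1$. Take uniform time weights and $K>N_0$, and let $\bar f$ be the pre-treatment mean of $f_t$. Regressing $\psi_{1\cdot}$ on the donors' loadings shows that $\min_\gamma\langle\mathrm{Bias}_k^2\rangle$ is distributed as $(f_T-\bar f)^2\chi^2_{K-N_0}/K$. If $f_T\ne\bar f$, this stays away from zero as $K$ grows. Concatenation and averaging therefore both fail.

## 4 Pooling Outcomes without Shared Loadings: Estimation

### 4.1 Alternating weights

We use two matrix operations. For a symmetric matrix $S$, let
$$\mathcal M(S)=\arg\max\{\log\det M-\operatorname{tr}M:\ M\succ0,\ M_{ij}=S_{ij}\text{ for }i\ne j\}.$$
This strictly concave program has a unique solution, characterized among feasible matrices by $(M^{-1})_{ii}=1$ for all $i$. It discards the diagonal of $S$, where the error variances enter. Second, $h(M)$ applies $y\mapsto\min(1,2/y)$ to the eigenvalues of $M$. It shrinks strong directions and leaves the others alone.

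Fix a tuning parameter $\eta>0$. Let $J\ge1$ be the smallest integer with $2^J\eta^2\ge\langle\|\hat A_k\|_F^2\rangle$, and put $\eta_j^2=2^{J-j}\eta^2$. Starting from $\hat Q_0=I$, compute for $j=1,\dots,J$
$$\begin{aligned}M_j&=\mathcal M\big(\eta_j^{-2}\langle\hat A_k\hat Q_{j-1}\hat A_k'\rangle\big),&\hat P_j&=h(M_j),\\H_j&=\mathcal M\big(\eta_j^{-2}\langle\hat A_k'\hat P_j\hat A_k\rangle\big),&\hat Q_j&=h(H_j).\end{aligned}$$
The *alternating weights* are
$$\hat\gamma=\eta^{-2}M_J^{-1}\langle\hat A_k\hat Q_{J-1}\hat b_k\rangle,\qquad\hat\lambda=\eta^{-2}H_J^{-1}\langle\hat A_k'\hat P_J\hat c_k\rangle.\tag{3}$$

Thus $\hat\gamma$ is a variance-corrected ridge fit to the concatenated series, after the shared time directions have been shrunk. The time weights exchange the roles of units and periods. The procedure takes $2J$ concave programs and eigendecompositions.

### 4.2 Leverage

For $a_1,a_2>0$, consider the equations
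$$P^{-1}=I_N+a_1\langle L_kQL_k'\rangle,\qquad Q^{-1}=I_T+a_2\langle L_k'PL_k\rangle.\tag{4}$$
They have a unique positive definite solution (Lemma 1). Were $Q$ the identity, $I-P$ would be the ridge hat matrix of the concatenated model components.

Let $(P^+,Q^+)$ solve (4) with $(a_1,a_2)=(12\eta^{-2},\eta^{-2}/12)$, and let $(P^-,Q^-)$ solve it with these values exchanged. The first solution favors removing a factor through the units, and the second through the periods. Define the *unit, period and cell leverage* by
$$p_i=1-P^+_{ii},\qquad q_t=1-Q^-_{tt},\qquad m_{it}=\eta^{-2}\big\langle(P^+L_kQ^-)_{it}^2\big\rangle.$$

**Assumption 2 (No dominant unit or period).** $p_i\le1/200$ and $q_t\le1/200$ for all $i$ and $t$.

This assumption lets us tell a factor apart from a large error variance in one unit or period.

**Definition 2.** For $\kappa\ge1$, $L$ is *$\kappa$-regular at level $\eta$* if Assumption 2 holds and
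$$r(\eta)\le\kappa,\qquad p_1\le\kappa/N,\qquad q_T\le\kappa/T,\qquad m_{1T}\le\kappa^2/(NT).$$

**Proposition 2.** *Fix any $\eta>0$.*

*(i) For every $L$, the sums $\sum_ip_i$ and $\sum_tq_t$ are at most $144\rho(\eta)$, and $\sum_{i,t}m_{it}\le12\rho(\eta)$.*

*(ii) Suppose $\Pi_U^\perp L_k\Pi_V^\perp=0$ for all $k$, with $\rho_0=\dim U+\dim V\ge1$. Suppose that for every $i$, the vector $w_i=\Pi_U^\perp e_i$ satisfies*
$$\|e_i-w_i\|^2\le\nu/N,\qquad\langle L_k'w_iw_i'L_k\rangle\preceq(\nu/N)\langle L_k'\Pi L_k\rangle$$
*for all orthogonal projections $\Pi$ of rank at least $N-288\rho_0$. Suppose the transposed conditions hold for every period. Then, for all $i$ and $t$,*
$$p_i\le C\nu\rho_0/N,\qquad q_t\le C\nu\rho_0/T,\qquad m_{it}\le C\nu^2\rho_0^2/(NT).$$

*(iii) In model (2), let $(\alpha_{i\cdot},\phi_i,\psi_{i\cdot})$ be i.i.d. Gaussian across units. Independently, let $(\beta_{t\cdot},\mu_{t\cdot},f_t)$ be i.i.d. Gaussian across periods. Means and covariances are arbitrary. With $\rho_0=2+\dim\phi_i+\dim f_t\le\kappa$, the array is $\kappa$-regular with probability at least $1-C\rho_0/\kappa-C\rho_0^2/\min(N,T)$.*

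By (i) and Markov's inequality, the last three conditions of Definition 2 fail for at most a fraction $Cr(\eta)/\kappa$ of the possible treated cells. Part (ii) is deterministic and allows trends. It asks that the shared directions be spread out, and that outcome-specific variation not be confined to a few units or directions. Part (iii) allows any factor strength and any dependence of loadings across outcomes.

### 4.3 Main result: Bias bounds

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $x\ge1$ and $\bar r=1+r(\eta)$. Suppose Assumptions 1 and 2 hold and*
$$\eta^2\ge C_0\,x\,\sigma^2\left[\sqrt{\frac{NT}K}+\bar r\left(\sqrt{\frac{N+T}K}+\frac{N+T}K\right)\right].\tag{5}$$
*Then there is an event $\Omega$, determined by the donors' pre-treatment errors and of probability at least $1-e^{-x}$, such that the weights (3) satisfy*
$$\mathbb E\big[\langle\mathrm{Bias}_k^2\rangle\mid\Omega\big]\le C\eta^2\left[m_{1T}+\Big(p_1+\frac{\bar r}N\Big)\Big(q_T+\frac{\bar r}T\Big)\right].\tag{6}$$
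*The same bound holds for $\big\langle(\mathbb E[\hat\tau_k-\tau_k\mid\Omega])^2\big\rangle$. Moreover, for every $k$,*
$$\mathbb E[\mathrm{Noise}_k^2\mid\Omega]\le C\sigma^2(1+Np_1)(1+Tq_T).$$

The last two statements account for the fact that the weights and the estimate use the same data.

**Corollary 1.** *Suppose Assumption 1 holds, $K\ge\max(N/T,T/N)$, and $L$ is $\kappa$-regular at the level $\eta^2=7C_0\kappa x\sigma^2\sqrt{NT/K}$. Then*
$$\mathbb E\big[\langle\mathrm{Bias}_k^2\rangle\mid\Omega\big]\le\frac{C\kappa^3x\,\sigma^2}{\sqrt{NTK}}.$$

For the converse, call $\hat\tau_k=\sum_{i,t}W_{itk}Y_{itk}$ a *weighting estimator* if $W_{1Tk}=1$. The other weights may be arbitrary functions of all the data and may differ across outcomes. Its bias is $\mathrm{Bias}_k=\sum_{i,t}W_{itk}L_{itk}$. This class contains separate, concatenated, averaged and alternating weights.

**Theorem 2.** *There are absolute constants $n_0,\kappa_0$ with the following property. Let $N,T\ge n_0$, $N\le TK$ and $\eta^2\ge\sigma^2\sqrt{NT/K}$. Let the errors be i.i.d. $\mathcal N(0,\sigma^2)$ and all effects be zero. For every weighting estimator there is an array $L_{itk}=\phi_i\mu_{tk}$, $\kappa_0$-regular at level $\eta$, for which*
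$$\mathbb P\left(\langle\mathrm{Bias}_k^2\rangle\ge\frac{\sigma^2}{48\sqrt{NTK}}\right)\ge\frac18.$$

Hence, for fixed $\kappa\ge\kappa_0$, the rate in Corollary 1 is optimal jointly in $N$, $T$ and $K$.

| Weights | Structure across outcomes | Other key condition | Order of bias |
|---|---|---|---|
| Concatenated (SBF) | shared loadings | factor eigenvalue bound | $1$ |
| Averaged (SBF) | shared loadings | averaged factors do not cancel | $K^{-1/2}$ |
| Alternating | bounded index rank | regular leverage | $(NTK)^{-1/4}$ |
| Lower bound | shared loadings | regular leverage | $(NTK)^{-1/4}$ |

*Table 1. The first two rows are bounds for each outcome with $N$ fixed. The last two concern the root mean square over outcomes, under the conditions of Corollary 1 and Theorem 2.*

Our rate is smaller than $K^{-1/2}$ whenever $K<NT$. For larger $K$, Theorem 2 does not contradict SBF, because the factors in its proof cancel under averaging.

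The difficulty in Theorem 1 is that a factor can often be removed through either the units or the periods. The algorithm may therefore have no stable target. We show that at every step it stays, up to constant factors, between the two solutions of (4) restricted to the donors' pre-treatment block. The gap between these solutions absorbs both the noise and the omission of the treated row and column. Lowering the penalty gradually keeps $I-\hat P_j$ and $I-\hat Q_j$ of low rank, which controls overfitting.

### 4.4 Considerations for practice

**Fit time weights as well as unit weights.** De-meaning removes one shared factor, the constant. Example 2 shows the cost of leaving other shared factors in place.

**Choose the method to match the panel.** Our conditions do not nest those of SBF. Their bounds allow simplex weights, very few donors, and a treated unit that resembles only one donor. Assumption 2 in effect requires $N$ and $T$ to be large multiples of the number of strong factors. Our constants are conservative, and choosing $\eta$ through (5) requires upper bounds on $\sigma$ and the index rank.

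## 5 Conclusion

With independent errors and regular leverage, multiple outcomes reduce bias whenever a random index of them has bounded effective rank. For $K\ge\max(N/T,T/N)$, one procedure attains the best worst-case rate whether the outcomes share loadings, factors, or both. We have not determined the optimal dependence on the rank. Correlated errors and a data-driven choice of $\eta$ also remain open.

## Appendix A. Auxiliary lemmas and proofs

"By symmetry" means exchanging units with periods, $P$ with $Q$, and $+$ with $-$. We fix $\delta=1/100$ and $R=\lceil4320\,\bar r\rceil$.

### A.1 The population equations

**Lemma 1.** *Equations (4) have a unique positive definite solution. Moreover:*

*(a) $P^+\preceq P^-$ and $Q^-\preceq Q^+$.*

*(b) Doubling $a_1$ and $a_2$ gives a solution $(P_1,Q_1)$ with $P/2\preceq P_1\preceq P$ and $Q/2\preceq Q_1\preceq Q$.*

*(c) $\operatorname{tr}(I-P^+)=12\eta^{-2}\langle\operatorname{tr}(P^+L_kQ^+L_k')\rangle\le144\rho(\eta)$, and symmetrically for $Q^-$.*

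*Proof.* Write $\Phi(Q)=\langle L_kQL_k'\rangle$ and $\Psi(P)=\langle L_k'PL_k\rangle$. The map
$$Q\mapsto\big(I+a_2\Psi((I+a_1\Phi(Q))^{-1})\big)^{-1}$$
is continuous and order preserving. Its iterates from $I$ decrease and are bounded below by $(I+a_2\Psi(I))^{-1}$. Their limit gives a solution.

Next we prove a comparison principle. Let $(P,Q)$ be a solution, and let $P_0,Q_0\succ0$ satisfy
$$P_0^{-1}\succeq I+a_1\Phi(Q_0),\qquad Q_0^{-1}\preceq I+a_2\Psi(P_0).$$
We claim that $Q\preceq Q_0$ and $P\succeq P_0$. Let $s$ be minimal with $Q\preceq sQ_0$, and suppose $s>1$. Then $P^{-1}\preceq sP_0^{-1}$, so
$$Q^{-1}\succeq I+s^{-1}a_2\Psi(P_0)\succeq(1-s^{-1})I+s^{-1}Q_0^{-1}\succ s^{-1}Q_0^{-1}.$$
This contradicts minimality. Hence $Q\preceq Q_0$, and $P\succeq P_0$ follows.

Comparing two solutions gives uniqueness. For (a), take $(P_0,Q_0)=(P^+,Q^+)$ in the system for $(P^-,Q^-)$. For (b), take $(P_0,Q_0)=(P/2,Q)$ in the doubled system to get $P_1\succeq P/2$ and $Q_1\preceq Q$. The other two inequalities are symmetric.

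For (c), put $B_k=P^{1/2}L_kQ^{1/2}$. By (4),
$$a_1\langle B_kB_k'\rangle=I-P\preceq I,\qquad a_2\langle B_k'B_k\rangle=I-Q\preceq I.$$
The first identity gives the stated trace formula. Let $U,V$ attain $\rho(\eta)$, and set $U_1=P^{1/2}U$ and $V_1=Q^{1/2}V$. The matrix $\Pi_{U_1}^\perp B_k\Pi_{V_1}^\perp$ is unchanged when $L_k$ is replaced by $\Pi_U^\perp L_k\Pi_V^\perp$. Therefore
$$\begin{aligned}\langle\|B_k\|_F^2\rangle&\le\big\langle\|\Pi_{U_1}B_k\|_F^2+\|B_k\Pi_{V_1}\|_F^2+\|\Pi_{U_1}^\perp B_k\Pi_{V_1}^\perp\|_F^2\big\rangle\\&\le\frac{\dim U}{a_1}+\frac{\dim V}{a_2}+\langle\|\Pi_U^\perp L_k\Pi_V^\perp\|_F^2\rangle\le12\eta^2\rho(\eta).\qquad\square\end{aligned}$$

Let $\tilde P$ be the inverse of the donor block of $P^{-1}$. Let $\tilde Q$ be the inverse of the pre-treatment block of $Q^{-1}$. These operations preserve order and positive scalar multiples.

**Lemma 2 (Removing the treated row and column).**
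$$I+12\eta^{-2}\langle A_k\tilde Q^+A_k'\rangle\preceq(\tilde P^+)^{-1},\qquad(\tilde Q^+)^{-1}\preceq2\big(I+\tfrac1{12}\eta^{-2}\langle A_k'\tilde P^+A_k\rangle\big),$$
$$I+12\eta^{-2}\langle A_k'\tilde P^-A_k\rangle\preceq(\tilde Q^-)^{-1},\qquad(\tilde P^-)^{-1}\preceq2\big(I+\tfrac1{12}\eta^{-2}\langle A_k\tilde Q^-A_k'\rangle\big).$$
*Both $\operatorname{tr}(I-\tilde P^+)$ and $\operatorname{tr}(I-\tilde Q^-)$ are at most $R/3$. Under Assumption 2, the diagonal entries of $\tilde P^+$ and $\tilde Q^-$ are at least $1-\delta$.*

*Proof.* By symmetry it suffices to treat $(P,Q)=(P^+,Q^+)$. With $w=Pe_1/P_{11}$, the Schur complement formula gives
$$P=(0\oplus\tilde P)+P_{11}ww'.$$
Likewise $Q\succeq\tilde Q\oplus0$. The donor block of the first equation in (4) now gives the first inequality.

Let $\tilde b_k$ be the first $T_0$ coordinates of $L_k'w$. Then
$$1/P_{11}=w'P^{-1}w\ge\|w\|^2+a_1\langle\tilde b_k'\tilde Q\tilde b_k\rangle.\tag{7}$$
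The second equation in (4) gives $\tilde Q^{-1}=I+a_2\langle A_k'\tilde PA_k\rangle+S$, where $S=a_2P_{11}\langle\tilde b_k\tilde b_k'\rangle$. By (7), $\operatorname{tr}(\tilde QS)\le a_2/a_1<1/2$. Hence $S\preceq\tilde Q^{-1}/2$, which proves the second inequality.

Since $P_{11}\|w\|^2=(P^2)_{11}/P_{11}\le1$, we have
$$\operatorname{tr}(I-\tilde P)\le\operatorname{tr}(I-P)\le1440\,r(\eta)\le R/3,$$
by Lemma 1(c) and Proposition 1. Finally, $I-P\succeq0$ gives $P_{i1}^2\le p_ip_1$. Thus $\tilde P_{ii}=P_{ii}-P_{i1}^2/P_{11}\ge1-p_i/(1-p_1)\ge1-\delta$. $\square$

### A.2 Uniform bounds for the errors

**Lemma 3.** *Let $F:\mathbb R^d\to\mathbb R^n$ be a polynomial map of degree at most 4. Let $\varepsilon\in\mathbb R^n$ have entries as in Assumption 1. With probability at least $1-2e^{-u}$,*
$$|F(\theta)'\varepsilon|\le C\sigma\sqrt{d+u}\,\|F(\theta)\|\quad\text{for all }\theta.$$

*Proof.* Any $m\ge d$ polynomials of degree at most 4 in $d$ variables take at most $(32em/d)^d$ sign patterns (Warren's bound, in the form of Goldberg and Jerrum, 1995). So the halfspaces $\{z:F(\theta)'z>0\}$ have VC dimension at most $Cd$. Under any probability measure, they then have $L^2$ covering numbers at most $(2/s)^{Cd}$ at radius $s\in(0,1)$ (Vershynin, 2018, Theorem 8.3.18).

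Under the standard Gaussian measure, the squared $L^2$ distance between two such halfspaces is the angle between their normals divided by $\pi$. The unit vectors $F(\theta)/\|F(\theta)\|$, for $F(\theta)\ne0$, therefore have Euclidean covering numbers at most $(C/s)^{Cd}$. Add the origin to this set. Its entropy integral is at most $C\sqrt d$ and its diameter is at most 2. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) bounds the supremum by $C\sigma$ times the entropy integral plus $C\sigma\sqrt u$ times the diameter, with the stated probability. $\square$

Let $D(Q)$ be the diagonal matrix with entries $\sum_{t<T}Q_{tt}\langle\operatorname{Var}\varepsilon_{itk}\rangle$, for $i>1$. For fixed $Q$ it equals $\mathbb E\langle E_kQE_k'\rangle$.

**Lemma 4.** *Under Assumption 1 and (5), there is an event $\Omega$ determined by $(E_k)$, with $\mathbb P(\Omega)\ge1-e^{-x}$, on which*
$$\Big|\langle\|ab_k-\hat A_k'\gamma\|_Q^2\rangle-\gamma'D(Q)\gamma-\langle\|ab_k-A_k'\gamma\|_Q^2\rangle\Big|\le\delta\Big(\langle\|ab_k-A_k'\gamma\|_Q^2\rangle+\eta^2\|\gamma\|^2\Big)$$
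*for all $a\in\mathbb R$, all $\gamma$, and all $0\preceq Q\preceq I$ with $\operatorname{rank}(I-Q)\le R$. The symmetric statement also holds on $\Omega$.*

*Proof.* Put $y_k=ab_k-A_k'\gamma$. The expression inside the absolute value is
$$-2\langle\gamma'E_kQy_k\rangle+\gamma'\big(\langle E_kQE_k'\rangle-D(Q)\big)\gamma.$$

Write $Q=I-BB'$ with $B\in\mathbb R^{T_0\times R}$. The array $(\gamma y_k'Q)_k$ is a polynomial of degree at most 4 in $(a,\gamma,B)$. Its squared norm is at most $K\|\gamma\|^2\langle\|y_k\|_Q^2\rangle$. By Lemma 3, the first term is uniformly bounded in absolute value by
$$C\sigma\sqrt{\frac{N+RT+x}K}\,\|\gamma\|\langle\|y_k\|_Q^2\rangle^{1/2}\le\delta\langle\|y_k\|_Q^2\rangle+C\sigma^2\frac{N+RT+x}K\|\gamma\|^2.$$

The second term is linear in $Q$, and $Q=I-\sum_{j\le R}s_ju_ju_j'$ with $s_j\in[0,1]$ and unit vectors $u_j$. For fixed unit vectors $\gamma$ and $u$, the $KT_0$ variables $(E_k'\gamma)_t$ are independent and sub-Gaussian with scale $C\sigma$. So are the $K$ variables $\gamma'E_ku$. Bernstein's inequality for their squares, with a union bound over $1/4$-nets of the unit spheres, gives
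$$\|\langle E_kE_k'\rangle-D(I)\|\le C\sigma^2\Big(\sqrt{\tfrac{T(N+x)}K}+\tfrac{N+x}K\Big),$$
$$\sup_{\|u\|=1}\|\langle E_kuu'E_k'\rangle-D(uu')\|\le C\sigma^2\Big(\sqrt{\tfrac{N+T+x}K}+\tfrac{N+T+x}K\Big).$$
Choose $C$ so that each of these three bounds, and each of their transposes, fails with probability at most $e^{-x}/6$. For $C_0$ large, (5) makes the total coefficient of $\|\gamma\|^2$ at most $\delta\eta^2$. $\square$

### A.3 Tracking the algorithm

**Lemma 5 (Recovering the diagonal).** *Let $M^\circ$ agree with $S$ off the diagonal. If $M^\circ\succeq(1-\delta)I$ and every diagonal entry of $(M^\circ)^{-1}$ is at least $1-2\delta$, then $\|\mathcal M(S)-M^\circ\|\le3\delta$.*

*Proof.* Let $B=(M^\circ)^{-1}$, so that $\|B\|\le1+2\delta$. Then $|B_{ii}-1|\le2\delta$, $|B_{ii}^2-1|\le5\delta$, and
$$\sum_{j\ne i}B_{ij}^2\le(1+2\delta)^2-(1-2\delta)^2=8\delta.$$
For $\|d\|_\infty\le3\delta$, put $\Delta=\operatorname{diag}(d)$ and $B(d)=(M^\circ+\Delta)^{-1}$. We have
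$$B(d)=B-B\Delta B+B\Delta B(d)\Delta B,$$
and the last term has norm at most $10\delta^2$. Hence
$$|d_i+B(d)_{ii}-1|\le2\delta+13\delta\cdot3\delta+10\delta^2\le3\delta.$$
By Brouwer's theorem, the map $d\mapsto(d_i+B(d)_{ii}-1)_i$ has a fixed point in this cube. There $B(d)$ has unit diagonal, so $M^\circ+\Delta=\mathcal M(S)$. $\square$

Let $\tilde P_j^\pm,\tilde Q_j^\pm$ denote the matrices of Lemma 2 at level $\eta_j$. By Lemma 1(b), the trace and diagonal bounds at level $\eta$ carry over to every $\eta_j$. Define
$$X_j=\eta_j^{-2}\langle A_k\hat Q_{j-1}A_k'\rangle,\qquad Z_j=\eta_j^{-2}\langle A_k'\hat P_jA_k\rangle,$$
$$M_j^\circ=I+\eta_j^{-2}\big(\langle\hat A_k\hat Q_{j-1}\hat A_k'\rangle-D(\hat Q_{j-1})\big).$$

**Lemma 6.** *Under the conditions of Theorem 1, the following hold on $\Omega$ for $j=1,\dots,J$:*
$$\operatorname{rank}(I-\hat Q_{j-1})\le R,\qquad\tfrac13\tilde Q_j^-\preceq\hat Q_{j-1}\preceq12\tilde Q_j^+,\tag{8}$$
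$$\tilde P_j^+\preceq(I+X_j)^{-1}\preceq2\tilde P_j^-,\tag{9}$$
$$\|M_j-M_j^\circ\|\le3\delta,\qquad(1-4\delta)(I+X_j)\preceq M_j\preceq(1+4\delta)(I+X_j),\tag{10}$$
$$\operatorname{rank}(I-\hat P_j)\le R,\qquad\tfrac13(I+X_j)^{-1}\preceq\hat P_j\preceq3(I+X_j)^{-1}.\tag{11}$$
*The symmetric statements hold with $(\hat P_j,Z_j,H_j,\hat Q_j)$ in place of $(\hat Q_{j-1},X_j,M_j,\hat P_j)$.*

*Proof.* We use induction on $j$. The symmetric form of Lemma 4, with $a=0$ and the identity matrix, gives $\langle A_k'A_k\rangle\preceq2\eta_0^2I=4\eta_1^2I$. Lemma 2 then gives $(\tilde Q_1^+)^{-1}\preceq3I$. Thus (8) holds for $\hat Q_0=I$.

Suppose (8) holds at step $j$. By Lemma 2,
$$I+X_j\preceq I+12\eta_j^{-2}\langle A_k\tilde Q_j^+A_k'\rangle\preceq(\tilde P_j^+)^{-1},$$
$$I+X_j\succeq I+\tfrac1{12}\eta_j^{-2}\langle A_k\tilde Q_j^-A_k'\rangle\succeq\tfrac12(\tilde P_j^-)^{-1}.$$
This is (9).

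Lemma 4 with $a=0$ places $M_j^\circ$ between $(1-\delta)(I+X_j)$ and $(1+\delta)(I+X_j)$. By (9) and Lemma 2, the diagonal entries of $(M_j^\circ)^{-1}$ are at least $(1-\delta)/(1+\delta)\ge1-2\delta$. Lemma 5 now gives (10).

For $y\ge1-4\delta$ we have $y/2\le\max(1,y/2)\le y/(1-4\delta)$. Together with (10), this gives the two-sided bound in (11). The rank of $I-\hat P_j$ is the number of eigenvalues of $M_j$ above 2. By (10), it is at most the number of eigenvalues of $X_j$ above $1/2$. That number is at most
$$3\operatorname{tr}\big(I-(I+X_j)^{-1}\big)\le3\operatorname{tr}(I-\tilde P_j^+)\le R.$$

By (9) and (11), $\frac13\tilde P_j^+\preceq\hat P_j\preceq6\tilde P_j^-$. This implies the symmetric form of (8). Repeating the argument gives the symmetric forms of (9)–(11), and in particular $\frac13\tilde Q_j^-\preceq\hat Q_j\preceq6\tilde Q_j^+$. Lemma 1(b) gives $\tilde Q_{j+1}^-\preceq\tilde Q_j^-$ and $\tilde Q_j^+\preceq2\tilde Q_{j+1}^+$. So (8) holds at step $j+1$. $\square$

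## Appendix B. Proofs of main results

**Proof of Proposition 1.** The matrix $G-\Pi_U^\perp G\Pi_V^\perp$ has rank at most $\dim U+\dim V$. Using it in the definition of $r_\eta(G)$ and taking expectations gives $r\le\rho$.

For the reverse bound, rescale so that $\eta=1$. Let
$$Z=(G_1+\mathrm iG_2)/\sqrt2=K^{-1/2}\sum_kz_kL_k,$$
where $G_1,G_2$ are independent copies of $G$ and the $z_k$ are standard complex normal. Combining the best approximations of $G_1$ and $G_2$ gives $\mathbb E\,r_1(Z)\le2r$.

In this proof only, put $P=(I+ZZ^*)^{-1}$ and $Q=(I+Z^*Z)^{-1}$. Then $\operatorname{tr}(I-P)=\operatorname{tr}(I-Q)\le r_1(Z)$. Since $\partial Z^*/\partial z_k=0$ and $I-Z^*PZ=Q$,
$$\partial(PZ)/\partial z_k=K^{-1/2}PL_kQ.$$
Gaussian integration by parts, $\mathbb E[\bar z_kF]=\mathbb E[\partial F/\partial z_k]$, yields
$$\mathbb E\operatorname{tr}(I-P)=\mathbb E\operatorname{tr}(Z^*PZ)=\mathbb E\langle\operatorname{tr}(L_k'PL_kQ)\rangle.$$
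Some realization therefore satisfies
$$2\operatorname{tr}(I-P)+2\operatorname{tr}(I-Q)+\langle\operatorname{tr}(L_k'PL_kQ)\rangle\le10r.$$

The left side is affine in each of $P$ and $Q$ on the Hermitian matrices between $0$ and $I$. The extreme points of that set are projections, so the inequality also holds for a pair of complex projections. Let $U$ be spanned by the real and imaginary parts of the vectors in $\ker P$. Then $\dim U\le2\operatorname{tr}(I-P)$ and $\Pi_U^\perp\preceq P$. Defining $V$ in the same way gives $\rho\le10r$.

For (ii), let $U$ be spanned by the right singular vectors of $I-\Gamma$ with singular values below $1/2$. Each such vector $u$ has $\|\Gamma u\|\ge1/2$, so $\dim U\le4\|\Gamma\|_F^2$. Also $\Pi_U^\perp\preceq4(I-\Gamma)'(I-\Gamma)$. Define $V$ from $\Lambda$ in the same way, and use $r\le\rho$. $\square$

**Proof of Proposition 2.** (i) The first two bounds are Lemma 1(c). The third follows from Lemma 1(a) and (c), because $\|P^+L_kQ^-\|_F^2\le\operatorname{tr}(P^+L_kQ^+L_k')$.

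(ii) At most $288\rho_0$ eigenvalues of $P^+$ are below $1/2$. So $P^+\succeq\Pi/2$ for an admissible $\Pi$. With $w=w_i$,
$$w'\big((P^+)^{-1}-I\big)w=12\eta^{-2}\langle w'L_kQ^+L_k'w\rangle\le\frac{2\nu}N\operatorname{tr}(I-P^+)\le\frac{C\nu\rho_0}N.\tag{12}$$
Since $I-P^+\preceq(P^+)^{-1}-I$, we get
$$p_i\le2w'(I-P^+)w+2\|e_i-w\|^2\le C\nu\rho_0/N.$$
Put $u=P^+e_i-w=P^+(e_i-w)-(I-P^+)w$. The same two bounds give $\|u\|^2_{(P^+)^{-1}}\le C\nu\rho_0/N$. Symmetric bounds hold for $q_t$, $v=\Pi_V^\perp e_t$ and $y=Q^-e_t-v$.

Because $w'L_kv=0$,
$$(P^+L_kQ^-)_{it}=u'L_kv+w'L_ky+u'L_ky.$$
For any $z$, Cauchy–Schwarz and $P^+\preceq P^-$ give
$$\langle(u'L_kz)^2\rangle\le\|u\|^2_{(P^+)^{-1}}\langle z'L_k'P^-L_kz\rangle\le\eta^2\|u\|^2_{(P^+)^{-1}}\,z'\big((Q^-)^{-1}-I\big)z.$$
Taking $z=v$ and $z=y$ bounds the mean squares of the first and third terms by $C\eta^2\nu^2\rho_0^2/(NT)$. The second term is symmetric to the first.

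(iii) We have $r\le\rho\le\rho_0$. Units are exchangeable and so are periods. Part (i) and Markov's inequality therefore handle $p_1$, $q_T$ and $m_{1T}$.

Given the period variables, the rows of $L$ are i.i.d. Gaussian. Their joint law is invariant under rotations of $\mathbb R^N$ that fix the vector of ones. By uniqueness in (4), the law of $P^+$ is invariant under conjugation by these rotations. Hence $p_i$ is stochastically bounded by $2/N+2\xi'(I-P^+)\xi$, where $\xi$ is an independent uniform unit vector orthogonal to the ones vector. For $B\succeq0$ we have $\mathbb E(\xi'B\xi)^2\le3(\operatorname{tr}B)^2/(N-1)^2$. Thus $\mathbb Ep_i^2\le C\rho_0^2/N^2$, and $\mathbb P(\max_ip_i>1/200)\le C\rho_0^2/N$. Periods are symmetric. $\square$

**Proof of Theorem 1.** Work on the event $\Omega$ of Lemma 4, and let $\mathbb E_0$ denote expectation given $(E_k)$. Under $\mathbb E_0$, $\hat\gamma$ depends only on $(\varepsilon_k^b)$ and $\hat\lambda$ only on $(\varepsilon_k^c)$, so they are independent. Write $X=X_J$, $Z=Z_J$, $M=M_J$ and $\hat Q=\hat Q_{J-1}$.

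*Step 1: oracle weights.* Define $\gamma^*$ and $\lambda^*$ by
$$(1,-\gamma^{*\prime})'=P^+e_1/P^+_{11},\qquad(-\lambda^{*\prime},1)'=Q^-e_T/Q^-_{TT}.$$
Their biases $B_k^*$ satisfy $\langle(B_k^*)^2\rangle\le2\eta^2m_{1T}$. Put $\tilde b_k=b_k-A_k'\gamma^*$ and $\tilde c_k=c_k-A_k\lambda^*$. By (7) and symmetry,
$$\|\gamma^*\|^2+12\eta^{-2}\langle\tilde b_k'\tilde Q^+\tilde b_k\rangle\le2p_1,\qquad\|\lambda^*\|^2+12\eta^{-2}\langle\tilde c_k'\tilde P^-\tilde c_k\rangle\le2q_T.\tag{13}$$
With $u=\hat\gamma-\gamma^*$ and $y=\hat\lambda-\lambda^*$, expanding (1) gives
$$\mathrm{Bias}_k=B_k^*-u'\tilde c_k-\tilde b_k'y+u'A_ky.\tag{14}$$

*Step 2: the conditional mean of the weights.* Let
$$F(\gamma)=\|\gamma\|^2+\eta^{-2}\langle\|b_k-A_k'\gamma\|_{\hat Q}^2\rangle.$$
By (8) and (13), $F(\gamma^*)\le2p_1$. The vector $\bar\gamma=\mathbb E_0\hat\gamma$ minimizes
$$\hat F(\gamma)=\gamma'M\gamma-2\eta^{-2}\gamma'\langle\hat A_k\hat Qb_k\rangle+\eta^{-2}\langle b_k'\hat Qb_k\rangle.$$
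Lemma 4 with $a=1$ and (10) give $|\hat F-F|\le4\delta F$ everywhere. Hence $\|\bar\gamma\|^2\le F(\bar\gamma)\le3p_1$. Since $F$ is the squared norm of an affine function with quadratic part $I+X$,
$$\|\bar\gamma-\gamma^*\|_{I+X}^2\le2F(\bar\gamma)+2F(\gamma^*)\le10p_1.\tag{15}$$

*Step 3: the conditional variance of the weights.* Each error has variance at most $4\sigma^2$. By (10),
$$\langle\hat A_k\hat Q^2\hat A_k'\rangle\preceq\eta^2(M_J^\circ-I)+D(\hat Q)\preceq C(\eta^2+\sigma^2T)M.$$
Condition (5) implies $\eta^2\ge\sigma^2N/K$ and $\eta^4\ge\sigma^4NT/K$. Therefore
$$\operatorname{Cov}_0(\hat\gamma)\preceq\frac{C\sigma^2(\eta^2+\sigma^2T)}{K\eta^4}M^{-1}\preceq\frac CN(I+X)^{-1}.\tag{16}$$

For any $S\succ0$ we have $zz'\preceq\|z\|_S^2S^{-1}$. So (15), (16) and their symmetric forms give
$$\mathbb E_0uu'\preceq C\big(p_1+\tfrac1N\big)(I+X)^{-1},\qquad\mathbb E_0yy'\preceq C\big(q_T+\tfrac1T\big)(I+Z)^{-1}.$$
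They also give
$$\mathbb E_0\,y'Zy\le10q_T+\tfrac CT\operatorname{tr}\big(Z(I+Z)^{-1}\big)\le C\big(q_T+\tfrac{\bar r}T\big),$$
where the last step uses $(I+Z)^{-1}\succeq\tilde Q^-$ and Lemma 2.

*Step 4: the bias.* By (9) and (13),
$$\mathbb E_0\langle(u'\tilde c_k)^2\rangle\le C\big(p_1+\tfrac1N\big)\langle\tilde c_k'\tilde P^-\tilde c_k\rangle\le C\eta^2\big(p_1+\tfrac1N\big)q_T.$$
Symmetrically, $\mathbb E_0\langle(\tilde b_k'y)^2\rangle\le C\eta^2p_1(q_T+1/T)$. For the last term of (14), use the conditional independence of $u$ and $y$, and $(I+X)^{-1}\preceq3\hat P_J$:
$$\mathbb E_0\langle(u'A_ky)^2\rangle\le C\big(p_1+\tfrac1N\big)\mathbb E_0\,y'\langle A_k'\hat P_JA_k\rangle y\le C\eta^2\big(p_1+\tfrac1N\big)\big(q_T+\tfrac{\bar r}T\big).$$
Summing the four terms and averaging over $\Omega$ proves (6).

*Step 5: the noise.* We have
$$\mathrm{Noise}_k=\varepsilon_{1Tk}-\hat\gamma'\varepsilon_k^c-\hat\lambda'\varepsilon_k^b+\hat\gamma'E_k\hat\lambda.$$
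Its conditional mean is $\bar\gamma'E_k\bar\lambda$, where $\bar\lambda=\mathbb E_0\hat\lambda$.

For a fixed unit vector $z\in\mathbb R^K$, the matrix $\sum_kz_kE_k$ has independent centered sub-Gaussian entries of scale $C\sigma$. Its expected operator norm is thus at most $C\sigma\sqrt{N+T}$ (Vershynin, 2018, Theorem 4.4.5). Since $\mathbb P(\Omega)\ge1/2$,
$$\sum_kz_k\,\mathbb E[\mathrm{Noise}_k\mid\Omega]\le C\sigma\sqrt{p_1q_T(N+T)}.$$
Maximizing over $z$ gives
$$\big\langle(\mathbb E[\mathrm{Noise}_k\mid\Omega])^2\big\rangle\le C\sigma^2p_1q_T\frac{N+T}K\le C\eta^2p_1q_T.$$
With (6) and Jensen's inequality, this proves the second claim.

Finally, Steps 2 and 3 give $\mathbb E_0\hat\gamma\hat\gamma'\preceq C(p_1+1/N)I$ and $\mathbb E_0\hat\lambda\hat\lambda'\preceq C(q_T+1/T)I$. Hence
$$\mathbb E_0\mathrm{Noise}_k^2\le C\sigma^2(1+Np_1+Tq_T)+C\big(p_1+\tfrac1N\big)\big(q_T+\tfrac1T\big)\|E_k\|_F^2.$$
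The last claim follows from $\mathbb E[\|E_k\|_F^2\mid\Omega]\le8\sigma^2NT$. $\square$

**Proof of Corollary 1.** The condition on $K$ gives $(N+T)/K\le2\sqrt{NT/K}$. Also $N+T\le NT$ and $\bar r\le2\kappa$. So (5) holds, and the bracket in (6) is at most $10\kappa^2/(NT)$. $\square$

**Proof of Theorem 2.** Put $\theta=1/(4\sqrt{NTK})$ and $s^2=\theta\sigma^2$. Draw independent uniform signs $\phi_i$ and standard normals $g_{tk}$, and set $L_{itk}=s\phi_ig_{tk}$.

*The treated loading cannot be predicted.* Given $\phi$, the $TK$ vectors $Y_{\cdot tk}$ are i.i.d. $\mathcal N(0,\sigma^2(I+\theta\phi\phi'))$. Reversing the sign of $\phi_1$ changes their joint law by a Kullback–Leibler divergence of
$$\frac{2TK\theta^2(N-1)}{1+\theta N}\le\frac18.$$
By Pinsker's inequality, the total variation distance is at most $1/4$. So any sign computed from $(Y,\phi_2,\dots,\phi_N)$ equals $\phi_1$ with probability at least $3/8$.

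Let $a_k=\sum_{i>1}W_{iTk}\phi_i$. For each $k$, at least one of $|a_k+1|$ and $|a_k-1|$ is at least 1. One sign therefore achieves this for at least half of the outcomes. It follows that, with probability at least $3/8$, we have $|\phi_1+a_k|\ge1$ for at least $n=\lceil K/2\rceil$ outcomes.

*The factors cannot be predicted.* Given $(Y,\phi)$, the $g_{tk}$ are independent normal with variance $1/(1+\theta N)\ge1/2$, because $N\le TK$. The biases are then independent normal variables. The coefficient of $g_{Tk}$ shows that $\mathrm{Bias}_k$ has variance at least $s^2(\phi_1+a_k)^2/2$.

On the preceding event, $\langle\mathrm{Bias}_k^2\rangle$ thus stochastically dominates $s^2\chi_n^2/(2K)$. The median of $\chi_n^2$ is at least $n-2/3\ge n/3$ (Chen and Rubin, 1986). Under the prior we conclude that
$$\mathbb P\big(\langle\mathrm{Bias}_k^2\rangle\ge s^2/12\big)\ge3/16.$$

*The prior is regular with high probability.* We have $r\le\rho\le1$. The range of $I-P^+$ lies in the span of $\phi$, so $p_i\le1/N$. Next,
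$$q_t\le\big((Q^-)^{-1}-I\big)_{tt}\le12\eta^{-2}s^2N\langle g_{tk}^2\rangle\le3\langle g_{tk}^2\rangle/T.$$
Since $\mathbb E[\langle g_{tk}^2\rangle^2]\le3$, we get $\mathbb P(\max_tq_t>1/200)\le C/T$. Also $\mathbb P(q_T>\kappa_0/T)\le3/\kappa_0$. Exchangeability and Proposition 2(i) give $\mathbb P(m_{1T}>\kappa_0^2/(NT))\le12/\kappa_0^2$.

For large absolute $n_0$ and $\kappa_0$, regularity therefore fails with probability at most $1/16$. Some regular $L$ must then have $\mathbb P(\langle\mathrm{Bias}_k^2\rangle\ge s^2/12)\ge1/8$. Since $s^2/12=\sigma^2/(48\sqrt{NTK})$, the theorem follows. $\square$
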